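# On-Policy Divergence of Average Reward Actor-Critic with Twin Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The ARO-DDPG algorithm of Saxena et al. (2023) trains two critics against the minimum of their target copies, while its convergence theory covers one linear critic. We determine how far that theory extends to the two-critic update. Without regularisation, divergence is typical even on-policy. Take any Markov chain on a cube with a continuous positive transition density, any non-constant bounded reward, and two critics with $k$ independent Gaussian random features each. With probability tending to one as $k\to\infty$, the pair diverges almost surely from every initialisation. Each critic trained alone converges, with error tending to zero. We then find the exact amount of $\ell_2$-regularisation that prevents divergence. With $K$ critics and features of norm at most one, every instance converges if the coefficient exceeds $(K-1)/(4K)$, and some instance diverges at every smaller value. For two critics the threshold is $1/8$. Neither a constant feature nor a projection step is a general remedy. In a two-state problem where either critic leads the actor to the best policy, the projected pair leads it to the worst.

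## 1. Introduction

The average reward criterion is a natural objective for tasks that never terminate. An actor-critic method for this criterion must solve the Poisson equation of its current policy from samples. The best understood case is a linear critic with on-policy data, where temporal difference (TD) learning converges (Tsitsiklis and Van Roy, 1999).

Saxena et al. (2023) developed deterministic policy search for this criterion. They state asymptotic and finite time guarantees for a single linear critic with a target copy and $\ell_2$-regularisation. Their practical algorithm, ARO-DDPG, instead uses two unregularised critics that bootstrap from the minimum of their target copies, following Fujimoto et al. (2018). A minimum is non-expansive in the supremum norm, so one might expect the guarantees to carry over. We show that they do not when the critics have different features, even for a fixed policy and on-policy samples.

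The difficulty is that the Poisson equation fixes the value function only up to a constant, and no discount damps this constant. Consider two states drawn independently and uniformly, with rewards $(1,-1)$. Give one critic the feature $(1,\frac12)$ and the other $(\frac12,1)$. Trained separately, they converge to $(4,2)$ and $(-2,-4)$, and both limits solve the Poisson equation exactly. Now start the twin update from these solutions. The minimum has mean $-3$, and every round of exact regression multiplies that mean by $6/5$.

Our contributions are as follows.

- We show that divergence is typical for wide Gaussian random features, on every chain with a continuous positive density (Theorem 4.1).
- We give a condition on the features that forces divergence on every ergodic chain, unless the critics share a TD solution. We also show that a constant feature does not remove the instability (Theorems 4.2 and 4.3).
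- We prove that $(K-1)/(4K)$ is the exact regularisation threshold for $K$ critics (Theorem 4.4).
- We construct a problem in which projected twin critics make the actor descend the average reward (Theorem 5.1).

All of these results concern the stochastic iterates and hold from every initial value. Section 2 fixes notation, and Section 3 states the update rule and reduces it to a deterministic operator. Sections 4 and 5 treat the critics and the actor. Section 6 discusses earlier work and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Average Reward MDPs

Consider a Markov decision process (MDP) with state space $S$ and reward $R(s,a)$. Until Section 5, a deterministic policy $\pi$ is fixed. It induces a transition kernel $P$ and a reward $r(s)=R(s,\pi(s))$.

**Assumption 2.1.** The reward is bounded. The kernel has a stationary distribution $d$, and $P^if\to Ef$ in $L^2(d)$ for every $f\in L^2(d)$, where $Ef$ is the mean under $d$.

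The mixing condition is weaker than the uniform ergodicity used by Saxena et al. (2023). Inner products and norms $\|\cdot\|_p$ of functions are taken under $d$. Vectors carry the Euclidean norm unless stated otherwise.

The average reward is $\rho^*=Er$, and we put $b=r-\rho^*$. The differential value function $Q$ is the mean-zero solution of the Poisson equation $Q=b+PQ$.

### 2.2 Linear Critics

Critic $j\in\{1,\dots,K\}$ is the function $\phi_j(s,a)^\top w^j$. We write $\phi_j(s)=\phi_j(s,\pi(s))$ and let $\mathcal V_j$ be the span of its coordinates.

**Assumption 2.2.** For all $j$ and $s$, $\|\phi_j(s)\|\le1$, and $C_j=E[\phi_j\phi_j^\top]$ is nonsingular.

The norm bound is Assumption 4.1 of Saxena et al. (2023). Different feature maps model networks whose hidden layers are drawn independently and whose output layers are trained. With identical feature maps the difference between the critics dies out, and our negative results do not apply.

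For a regularisation coefficient $\eta\ge0$, define ridge regression by
$$W_jf=(C_j+\eta I)^{-1}E[\phi_jf],\qquad \Pi_j^\eta f=\phi_j^\top W_jf.$$
Then $\Pi_j=\Pi_j^0$ is the orthogonal projection onto $\mathcal V_j$. A *TD solution* for critic $j$ is a function $q$ with $q=\Pi_j(b+Pq)$.

## 3. Twin Critic Average Reward Algorithm

### 3.1 Critic Update Rule

Bars denote target parameters. Let $m_t(s)=\min_j\phi_j(s)^\top\bar w_t^j$. Given a transition $(s_t,s_t')$, the update is
$$
\begin{aligned}
w_{t+1}^j&=w_t^j+\alpha_t\Big[\big(r(s_t)-\bar\rho_t+m_t(s_t')-\phi_j(s_t)^\top w_t^j\big)\phi_j(s_t)-\eta w_t^j\Big],\\
\rho_{t+1}&=\rho_t+\alpha_t\big[r(s_t)-\rho_t+m_t(s_t')-m_t(s_t)\big],\\
\bar w_{t+1}^j&=\bar w_t^j+\beta_t(w_{t+1}^j-\bar w_t^j),\\
\bar\rho_{t+1}&=\bar\rho_t+\beta_t(\rho_{t+1}-\bar\rho_t).
\end{aligned}\tag{1}
$$
For $K=1$ this is the recursion in Theorem 4.6 of Saxena et al. (2023). For $K=2$ and $\eta=0$ it is the ARO-DDPG critic update of their Section 3.5, with linear critics and a fixed policy.

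**Assumption 3.1.** The transitions are independent, with $s_t\sim d$ and $s_t'\sim P(s_t,\cdot)$. The step sizes are $\alpha_t=C_\alpha(1+t)^{-\sigma}$ and $\beta_t=C_\beta(1+t)^{-u}$, where $C_\alpha,C_\beta>0$ and $0<\sigma<u<1$.

These are the sampling model and step sizes of their asymptotic analysis. Assumptions 2.1, 2.2 and 3.1 hold throughout.

We say that (1) *blows up* if there is $c>0$ such that, from every initial value, almost surely
$$Em_t\le-\exp(ct^{1-u})\quad\text{for all large }t.$$
The target weights then grow at least this fast in norm. The constant $c$ depends on the instance.

### 3.2 Reduction to an Operator

One round of exact regression acts on bounded functions through
$$\mathcal Tq=\min_j\Pi_j^\eta(b+Pq).\tag{2}$$
Call an instance *shift invariant* if $\eta=0$ and every $\mathcal V_j$ contains the constants. Put $[q]=\|q-Eq\|_1$ for such instances and $[q]=\|q\|_1$ for all others.

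**Definition 3.2.** A *certificate* is a concave, $\|\cdot\|_1$-Lipschitz functional $U$ on bounded functions such that, for some $c>0$,
$$U(\mathcal Tq)\ge U(q)+c(1+[q])\quad\text{for all }q.$$

**Lemma 3.3.** The following hold almost surely from every initial value.

(a) Let $\|\cdot\|_\circ$ be a norm bounded below by a positive multiple of $\|\cdot\|_1$ and above by a multiple of $\|\cdot\|_\infty$. Suppose that $\|\mathcal Tq-q^*\|_\circ\le L_0\|q-q^*\|_\circ$ for all $q$, with $q^*$ bounded and $L_0<1$. Then $w_t^j,\bar w_t^j\to W_j(b+Pq^*)$ and $\rho_t,\bar\rho_t\to\rho^*$.

(b) If $U$ is a certificate, then $U(m_t)\ge c't^{1-u}$ for all large $t$, with a deterministic $c'>0$. If also $U(q)\le L'(1+[q])$ for some $L'$ and all $q$, then $U(m_t)\ge\exp(c't^{1-u})$ for all large $t$.

*Proof.* See Appendix A.1.1.

The lemma does not assume that the iterates are bounded, so it can establish divergence as well as convergence.

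## 4. Convergence Analysis

### 4.1 Wide Random Features

Let $S$ be a unit cube of any dimension. Let $e_0=1,e_1,e_2,\dots$ be a uniformly bounded orthonormal basis for Lebesgue measure, such as the cosine basis. Fix $\nu>1$. A *random feature* is
$$\psi=\sum_{i\ge0}(1+i)^{-\nu}g_ie_i,$$
where the $g_i$ are independent standard Gaussians. It is almost surely bounded. Each of two critics receives $k$ independent random features, drawn once before training and rescaled to meet Assumption 2.2.

**Theorem 4.1.** Suppose that $P$ has a continuous, strictly positive density on $S\times S$ and that $r$ is not almost everywhere constant. Let $\eta=0$.

(a) For almost every draw of the features, critic $j$ trained alone converges almost surely to a function $q_j$. As $k\to\infty$, $\|q_j-Eq_j-Q\|_2\to0$ in probability.

(b) With probability tending to one over the draw as $k\to\infty$, the twin update (1) blows up. On the same event, it also blows up for all sufficiently small $\eta>0$.

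*Proof.* See Appendix A.1.2.

The idea is as follows. If a critic fits the constant function with $L^2$ error $\delta$, regression shrinks a constant offset only by the fraction $\delta^2$. Two independent critics disagree at order $\delta$, and their minimum turns this disagreement into growth of a negative offset. For accurate critics the first-order effect wins. Adding capacity therefore improves each critic separately and leaves the pair unstable.

### 4.2 Partitions of Unity and Constant Features

Some features cause divergence without any condition on the width or the transition density.

**Theorem 4.2.** Let $\eta=0$. Suppose there are $a_j\in\mathcal V_j$ with $\inf a_j>0$ and $\sum_ja_j=1$. Suppose also that no function is a TD solution for all $K$ critics.

(a) If some $\mathcal V_j$ does not contain the constants, then (1) blows up.

(b) Otherwise there is $c>0$ such that, from every initial value, almost surely $Em_t\le-ct^{1-u}$ for all large $t$.

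*Proof.* See Appendix A.1.3.

For example, take linearly independent normalised Gaussian radial basis functions on a compact space and divide them between two critics. A common TD solution must then be zero. Part (a) therefore applies to every ergodic chain, unless $b$ is orthogonal to all the features.

If every critic has a constant feature, we may take $a_j=1/K$. The drift in part (b) might then be confined to a common offset, which the actor ignores. The next result shows that it need not be.

**Theorem 4.3.** Take any instance with $\eta=0$ that is shown to blow up in Theorem 4.1(b) or 4.2(a). One can add one state, perturb the transitions arbitrarily little, and give every critic a constant feature, so that the chain is uniformly ergodic and the following holds. For some $c>0$, from every initial value, almost surely
$$\|m_t-Em_t\|_1\ge\exp(ct^{1-u})\quad\text{for all large }t.$$

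*Proof.* See Appendix A.1.4.

In this example, replacing $\rho^*$ in (2) by any scalar function of $q$ changes $\mathcal Tq$ only by a constant. A different choice of offset therefore cannot stabilise the operator.

Part of the obstruction persists for nonlinear critics $Q^j$ with a trainable output bias, under any sampling law. At an equilibrium of the unregularised mean update, subtract the equation for the $j$-th bias from the equation for $\rho$. This shows that $Q^j-\min_iQ^i$ has mean zero. An equilibrium thus requires the critics to agree on almost every sampled state-action pair.

### 4.3 Exact Regularisation Threshold

**Theorem 4.4.** Let $\eta_K=(K-1)/(4K)$.

(a) If $\eta>\eta_K$, then on every instance (1) converges almost surely to a limit that does not depend on the initial value.

(b) For each $K\ge2$ there is an instance, with $K$ states and one feature per critic, on which (1) blows up for every $0\le\eta<\eta_K$.

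*Proof.* See Appendix A.1.5.

Thus the conclusion of Theorem 4.6 of Saxena et al. (2023) holds for one critic at every $\eta>0$. It extends to two critics when $\eta>1/8$, and this constant cannot be lowered. We do not treat the boundary value $\eta=\eta_K$. The finite examples can be placed in a continuous state space by replacing each state with an interval.

## 5. Effect on the Actor

Saxena et al. (2023) project the critic in their Algorithm 2 and the actor in their Algorithm 4. We now use both projections and let the policy move.

Let $S=\{1,2\}$, with the next state uniform whatever the action. Actions lie in $[a_0,1]$, where $0<a_0<1$, and $\pi(s,\theta)=\theta$. Define
$$R(1,a)=a,\qquad R(2,a)=-1,\qquad \phi_1=\frac{3+R}{4},\qquad \phi_2=\frac{3-R}{4}.$$
The average reward is $\rho(\theta)=(\theta-1)/2$, so $\theta=1$ is the best policy and $\theta=a_0$ is the worst. Both $4\phi_1$ and $-4\phi_2$ equal the differential Q-value function up to a constant, for every policy and action. Each critic can therefore represent the exact policy gradient.

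Run (1) with the current policy, and project each $w_{t+1}^j$ onto $[-C_w,C_w]$. Let $\theta_{t+1}$ be the projection onto $[a_0,1]$ of
$$\theta_t+\gamma_t\,\partial_a\min_j\phi_j(s_t,a)w_t^j\Big|_{a=\theta_t}.$$
Here $\gamma_t=C_\gamma(1+t)^{-v}$ with $C_\gamma>0$ and $u<v<1$. Ties are broken arbitrarily.

**Theorem 5.1.** For every $0\le\eta<1/8$ there are $a_0$ and $C_0$ such that, for all $C_w\ge C_0$ and every initial value, the following hold almost surely.

(a) With either critic alone, $\theta_t=1$ for all large $t$.

(b) With both critics, the mean actor direction tends to $-(C_w/4)\nabla_\theta\rho$, and $\theta_t=a_0$ for all large $t$.

*Proof.* See Appendix A.1.6.

## 6. Related Work

Tsitsiklis and Van Roy (1997, 1999) proved convergence and error bounds for on-policy linear TD learning. Theorem 4.1(a) is a version of their results with a target copy, included for comparison. The classical divergence examples for policy evaluation use off-policy data (Baird, 1995) or a nonlinear approximator (Tsitsiklis and Van Roy, 1997). For average reward, Wan et al. (2021) introduced differential TD learning. Blaser et al. (2026) and Antrobius and Zhang (2026) study its convergence and its off-policy divergence without state-dependent step sizes.

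The single-critic form of (1) is due to Zhang et al. (2021), who prove convergence when the features are small relative to the regularisation. Manek and Kolter (2022) show limits of regularisation in off-policy learning. Hisaki and Ono (2024) replace the average reward estimator with an offset computed from the critic and analyse a tabular version.

Fujimoto et al. (2018) and Lan et al. (2020) prove convergence for a minimum of tabular estimators. The closest work to ours is Ghasemipour et al. (2022). They show that a shared pessimistic target can produce optimistic estimates in discounted offline learning. Their critics have a common kernel, and they assume that the underlying linear iteration is stable. Nauman et al. (2024) relate critic disagreement to bias in the discounted setting. To our knowledge, neither on-policy divergence caused by a minimum of linear critics nor its regularisation threshold was previously known.

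Our certificates are instability functions in the sense of Chetaev (1961). Normalising by the size of the iterate follows Borkar and Meyn (2000) and Lakshminarayanan and Bhatnagar (2017). Identity (A.7) is a ridge version of the classical fact that reflection in a subspace is an isometry.

## 7. Conclusion and Future Work

Bootstrapping from the minimum of two linear critics can destroy the stability of on-policy average reward TD learning, and with wide Gaussian random features it typically does. A coefficient above $1/8$ always restores stability, and no smaller threshold suffices. By comparison, critics that bootstrap from their own targets converge for every $\eta>0$, by Theorem 4.4(a) with $K=1$.

Our divergence theorems concern fixed features. It remains open whether training the hidden layers makes the critics agree fast enough to prevent divergence. The exact threshold for off-policy data, or for equal critic and target timescales, is also open.

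## Appendix A. Lemmas and Theorems

The main proofs come first. They use three auxiliary lemmas, which are proved independently in Section A.2. Constants $C,c>0$ may change from line to line, and $\mathcal F_t$ denotes the history before transition $t$.

### A.1 Main Lemmas and Theorems

#### A.1.1 Proof of Lemma 3.3

**Step 1: tracking.** Write $z_t=(w_t^1,\dots,w_t^K,\rho_t)$, and define $\bar z_t$ likewise. Put
$$\Lambda_t=\big((W_j(r-\bar\rho_t+Pm_t))_j,\ \rho^*\big),\qquad x_t=z_t-\Lambda_t,\qquad \iota=((W_j1)_j,0).$$
The vector $\Lambda_t$ is a Lipschitz function of $\bar z_t$. Let $N_t=1+\operatorname{dist}(\bar z_t,\mathbb R\iota)$ in the shift invariant case, and $N_t=1+\|\bar z_t\|$ otherwise.

Write $z_{t+1}=z_t+\alpha_tg_t$. Stationarity gives
$$\mathbb E[g_t\mid\mathcal F_t]=-\operatorname{diag}(C_1+\eta I,\dots,C_K+\eta I,1)\,x_t.$$
The increments in (1) grow at most linearly in the parameters. Hence, for a fixed constant $B$,
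$$\|g_t\|\le B(\|x_t\|+N_t),\qquad \|\Lambda_{t+1}-\Lambda_t\|+|N_{t+1}-N_t|\le B\beta_t(\|x_t\|+N_t).\tag{A.1}$$
In the shift invariant case, obtain these bounds by first subtracting the same multiple of $\iota$ from $z_t$ and $\bar z_t$. This changes none of the quantities in (A.1).

Choose $t_0$ with $2B\beta_{t_0}\le1/2$. Define $\hat N_{t_0}=N_{t_0}$ and
$$\hat N_{t+1}=\max\{N_{t+1},(1-2B\beta_t)\hat N_t\}.$$
By (A.1), Lemma A.1 applies to $y_t=x_t/\hat N_t$ and $G_t=g_t/\hat N_t$. Therefore $\|x_t\|=o(\hat N_t)$ almost surely.

We have $\hat N_t=N_t$ infinitely often, since otherwise $\hat N_t\to0$ although $\hat N_t\ge1$. At a sufficiently late such time, (A.1) gives $N_{t+1}\ge(1-2B\beta_t)N_t$, so the equality persists from then on. Consequently
$$\xi_t:=z_{t+1}-\Lambda_t=x_t+\alpha_tg_t=o(N_t).$$

**Step 2: passing to $\mathcal T$.** Define $q_0=0$ and $q_{t+1}=(1-\beta_t)q_t+\beta_tm_t$. Let
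$$\Psi(q)=\big((W_j(b+Pq))_j,\rho^*\big),\qquad \Delta_t=\bar z_t-\Psi(q_t).$$
Let $J\Delta$ be $-\iota$ times the last coordinate of $\Delta$. Then $J^2=0$ and $\Lambda_t=\Psi(m_t)+J\Delta_t$. Since $\Psi$ is affine,
$$\Delta_{t+1}=(1-\beta_t)\Delta_t+\beta_t(J\Delta_t+\xi_t).$$
Put $\delta_t=\|\Delta_t\|+2\|J\Delta_t\|$. For large $t$ we obtain
$$\delta_{t+1}\le(1-\beta_t/2)\delta_t+o(\beta_tN_t),\qquad \|m_t-\mathcal Tq_t\|_\infty\le\delta_t,\qquad N_t\le C(1+[q_t]+\delta_t).\tag{A.2}$$
In the shift invariant case, the last bound uses $\Psi(q+\kappa)=\Psi(q)+\kappa\iota$ for constants $\kappa$.

**Step 3: part (a).** Scale the norm so that $\|\cdot\|_\circ\le\|\cdot\|_\infty$, and let $X_t=\|q_t-q^*\|_\circ+4\delta_t$. By (A.2),
$$X_{t+1}\le X_t-\beta_t\big((1-L_0)\|q_t-q^*\|_\circ+\delta_t\big)+o(\beta_t)(1+X_t).$$
Eventually $X_{t+1}\le(1-c\beta_t)X_t+o(\beta_t)$, so $X_t\to0$. It follows that $\bar z_t\to\Psi(q^*)$ and $m_t\to q^*$ in $L^1$. Hence $z_{t+1}=\Psi(m_t)+J\Delta_t+\xi_t\to\Psi(q^*)$ as well.

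**Step 4: part (b).** Let $L$ be the Lipschitz constant of $U$, and let $c$ be as in Definition 3.2. Then
$$U(m_t)\ge U(q_t)+c(1+[q_t])-L\delta_t.\tag{A.3}$$
Put $X_t=U(q_t)-2(L+c)\delta_t$. Concavity, (A.2) and (A.3) give, for large $t$,
$$X_{t+1}-X_t\ge\beta_t\big(c(1+[q_t]+\delta_t)-o(N_t)\big)\ge\tfrac c2\beta_t(1+[q_t]).$$
Since $\sum_{i<t}\beta_i$ has order $t^{1-u}$, eventually $X_t\ge c't^{1-u}$. Under the additional hypothesis, $X_{t+1}\ge(1+c\beta_t/(2L'))X_t$, which gives the exponential bound. Finally, (A.3) shows that $U(m_t)\ge X_t$. ∎

#### A.1.2 Proof of Theorem 4.1

**Step 1: approximation.** The transition density lies between two positive constants, and so does the density of $d$. Thus $P$ maps $L^1$ boundedly into $L^\infty$, and Doeblin's condition gives
$$\|P^if-Ef\|_\infty\le Ce^{-ci}\|f\|_1\qquad(i\ge1).\tag{A.4}$$
In particular, $Q=\sum_iP^ib$ is bounded. Also, for a constant $\tau$ that depends only on $P$,
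$$\|f\|_P:=\sum_{i\ge0}\|P^i(f-Ef)\|_1\le\tau\|f\|_1.$$

Couple the different widths by giving each critic the first $k$ terms of an infinite sequence of features. The law of $\psi$ has full support in $L^2$, so each sequence is almost surely dense. Hence $\Pi_j\to I$ strongly, and uniformly on compact sets. By the Arzelà–Ascoli theorem, $\{Ph:\|h\|_1\le1\}$ is precompact in $L^2$. Therefore, almost surely,
$$\epsilon_k:=\max_j\sup_{\|h\|_1\le1}\|(I-\Pi_j)Ph\|_1\to0.$$

**Step 2: part (a).** Almost surely $1\notin\mathcal V_j$, by Lemma A.3. Lemma A.2 then shows that the single-critic operator contracts towards its TD solution $q_j$, in a norm equivalent to $\|\cdot\|_1$. Lemma 3.3(a) gives convergence.

Put $h=q_j-Q$. Since $(I-P)h\perp\mathcal V_j$ and $\|Ph\|_2\le\|h\|_2$,
$$\|(I-P)h\|_2^2\le2\langle h,(I-P)h\rangle=2\langle\Pi_jQ-Q,(I-P)h\rangle.$$
Thus $\|(I-P)h\|_2\le2\|\Pi_jQ-Q\|_2\to0$. Now apply (A.4) to $h-Eh=\sum_iP^i(I-P)h$.

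**Step 3: the critics disagree at every offset.** Let $\Pi_j^+$ project onto $\mathcal V_j^+=\mathcal V_j+\mathbb R1$. Let $n_j$ be the unit normal of $\mathcal V_j$ inside $\mathcal V_j^+$ from Lemma A.3, so that
$$\Pi_jf=\Pi_j^+f-\langle n_j,f\rangle n_j.$$
Let $q^\circ$ be the mean-zero TD solution for $\mathcal V_1^+$ from Lemma A.2. Put
$$f^\circ=b+Pq^\circ,\qquad D=q^\circ-\Pi_2^+f^\circ.$$
Then $ED=0$. Neither $q^\circ$ nor $D$ depends on the constant coefficients of the features.

Fix $\delta>0$. By Lemma A.3, there is $\chi\in(0,1/8]$ such that, for all large $k$, with probability at least $1-\delta$, both $j=1,2$ satisfy
$$\|n_j\|_1\ge8\chi,\qquad |\langle n_j,f\rangle|\le\chi/2\quad\text{for }f\in\{1,\operatorname{sign}D,\operatorname{sign}n_{3-j}\}.$$
Work on this event. For real $t_1,t_2$, put
$$T=|t_1|+|t_2|,\qquad y=t_1n_1-t_2n_2,\qquad G=\|D-y\|_1.$$
Testing $y$ against $\operatorname{sign}n_j$, for the $j$ with larger $|t_j|$, gives $\|y\|_1\ge3\chi T$. Hence $G\ge3\chi T-\|D\|_1$. Testing $D-y$ against $\operatorname{sign}D$ gives $G\ge\|D\|_1-\chi T/2$. Adding the two bounds yields
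$$G\ge\chi T.\tag{A.5}$$

We use this with $t_j=\langle n_j,f^\circ+\kappa\rangle$ for a constant $\kappa$. In the notation of Lemma A.3, $t_j$ is a positive multiple of $\kappa+\mathcal L_j(\Pi_j^+f^\circ)$. We claim that these two affine functions of $\kappa$ almost surely have different zeros.

Since $b\ne0$, its inner product with a random feature is a nondegenerate Gaussian. Thus $\Pi_1^+b\ne0$, and $q^\circ$ is non-constant. Condition on everything except the constant coefficients of critic 1. Then $\mathcal L_1(q^\circ)$ is a nondegenerate Gaussian, while $\mathcal L_2(\Pi_2^+f^\circ)$ is fixed. This proves the claim. By (A.5), there is $c>0$, depending on the draw, with
$$G\ge c(1+|\kappa|)\quad\text{for all }\kappa.\tag{A.6}$$

**Step 4: the certificate.** Write $q=q^\circ+\kappa+h$ with $Eh=0$. Then $b+Pq=f^\circ+\kappa+Ph$, and so
$$\mathcal Tq=q^\circ+\kappa+Ph-g,\qquad \|g-g_0\|_1\le2\epsilon_k\|h\|_1,$$
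where $g_0=\max(t_1n_1,D+t_2n_2)$. The identity $2\max(x,y)=x+y+|x-y|$ and (A.5) give
$$Eg_0\ge G/2-\chi T/4\ge G/4,\qquad \|g_0\|_1\le|t_1|+G\le2G/\chi.$$
Set $\lambda=\chi/(16\tau)$ and $U(q)=-Eq-\lambda\|q-q^\circ\|_P$. Since $\|Ph\|_P=\|h\|_P-\|h\|_1$,
$$U(\mathcal Tq)-U(q)\ge Eg+\lambda\|h\|_1-\lambda\tau\|g\|_1\ge G/8+(\lambda-3\epsilon_k)\|h\|_1.$$
With probability tending to one, $3\epsilon_k<\lambda$. By (A.6), $U$ is then a certificate. It satisfies $U(q)\le-Eq\le\|q\|_1$, so Lemma 3.3(b) gives blow-up. Since $\delta$ was arbitrary, this proves the claim for $\eta=0$.

For a fixed draw, a positive $\eta$ changes $\mathcal Tq$ by at most $C\eta(1+\|q\|_1)$ in $L^1$. The same $U$ is therefore a certificate for small $\eta$. ∎

#### A.1.3 Proof of Theorem 4.2

Put $f_j=\Pi_j(b+Pq)$ and
$$G(q)=\sum_jE\big[a_j(f_j-\mathcal Tq)\big]\ge(\inf a_1)\|f_1-\mathcal Tq\|_1.$$
Since $a_j\in\mathcal V_j$ and $\sum_ja_j=1$, we have $\sum_j\langle a_j,f_j\rangle=E(b+Pq)=Eq$. This gives the exact identity
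$$E\mathcal Tq=Eq-G(q).$$

In case (a), number the critics so that $1\notin\mathcal V_1$. In both cases, apply Lemma A.2 to $\mathcal V_1$ to obtain $q^\circ$ and $\|\cdot\|_*$. Then
$$\|\mathcal Tq-q^\circ\|_*\le\|q-q^\circ\|_*-[q-q^\circ]+CG(q).$$
For small $\lambda>0$, the functional $U(q)=-Eq-\lambda\|q-q^\circ\|_*$ therefore satisfies
$$U(\mathcal Tq)-U(q)\ge G(q)/2+\lambda[q-q^\circ].$$
The function $G$ is nonnegative and Lipschitz for $[\cdot]$. Moreover $G(q^\circ)>0$, since otherwise $q^\circ$ would be a TD solution for every critic. The right side is thus at least $c(1+[q])$, and $U$ is a certificate.

Both claims now follow from Lemma 3.3(b) and $U(q)\le-Eq$. In case (a), we also use $-Eq\le[q]$. ∎

#### A.1.4 Proof of Theorem 4.3

Let $U$ be the certificate of the original instance. Add a state $o$ with $r(o)=\rho^*$ and $\phi_j(o)=0$, and use the features $(\phi_j,1)/\sqrt2$. For small $\epsilon>0$, define
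$$P'(s,\cdot)=(1-\epsilon)P(s,\cdot)+\epsilon\delta_o\quad(s\in S),\qquad P'(o,\cdot)=(1-\epsilon^2)\delta_o+\epsilon^2d.$$
This chain is uniformly ergodic. Its stationary distribution is $(\delta_o+\epsilon d)/(1+\epsilon)$, and its average reward is $\rho^*$. The new instance is shift invariant. Let $\mathcal T'$ be its operator, and keep $E$ and the norms of the original instance.

Write $\tilde q=q|_S-q(o)$. For $f=b+P'q$ we have
$$\tilde f=b+(1-\epsilon)P\tilde q-\epsilon^2E\tilde q.$$
Critic $j$ fits $f-f(o)$ by minimising $\kappa^2+\epsilon\|\tilde f-\kappa-\phi_j^\top w\|_2^2$ over $(\kappa,w)$. The fit equals $\kappa_j$ at $o$ and $\kappa_j+\Pi_j(\tilde f-\kappa_j)$ on $S$, where
$$\kappa_j=\frac{\epsilon\langle1-\Pi_j1,\tilde f\rangle}{1+\epsilon\|1-\Pi_j1\|_2^2}.$$
Since the features are bounded, it follows that
$$\|\widetilde{\mathcal T'q}-\mathcal T\tilde q\|_1\le C\epsilon(1+\|\tilde q\|_1),$$
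with $C$ independent of $\epsilon$. For fixed $\epsilon$, the seminorm $\|\tilde q\|_1$ is equivalent to the new $[q]$. For small $\epsilon$, the map $q\mapsto U(\tilde q)$ is therefore a certificate bounded above by a multiple of $1+[q]$. Apply Lemma 3.3(b). ∎

#### A.1.5 Proof of Theorem 4.4

**Part (a).** Let $\|f\|_2=1$, and put
$$w_j=W_jf,\qquad f_j=\phi_j^\top w_j,\qquad L=\big\|\max_j|f_j|\big\|_2.$$
The normal equations give $\|f_j\|_2^2+\eta\|w_j\|^2=\langle f_j,f\rangle$. Equivalently,
$$\|2f_j-f\|_2^2+4\eta\|w_j\|^2=1.\tag{A.7}$$
Partition $S$ into sets $A_j$ on which $|f_j|$ is maximal. Put $x_j=\|f_j1_{A_j}\|_2$ and $y_j=\|f1_{A_j}\|_2$, so that $\sum_jx_j^2=L^2$ and $\sum_jy_j^2=1$.

Restricting to $A_j$ gives $\|2f_j-f\|_2\ge|2x_j-y_j|$. Multiply (A.7) by $x_j^2$ and sum to obtain
$$L^2\ge\sum_jx_j^2(2x_j-y_j)^2+4\eta\sum_jx_j^2\|w_j\|^2.$$
By Cauchy–Schwarz, $\sum_jx_j(2x_j-y_j)\ge2L^2-L$, and the first sum is at least $L^2(2L-1)_+^2/K$. For the second sum, Assumption 2.2 gives $x_j\le\sqrt{d(A_j)}\,\|w_j\|$. Hence
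$$L^2\le\sum_j\sqrt{d(A_j)}\,x_j\|w_j\|\le\Big(\sum_jx_j^2\|w_j\|^2\Big)^{1/2}.$$
Combining these bounds gives
$$\frac{(2L-1)_+^2}{K}+4\eta L^2\le1.$$
The left side is continuous and increasing in $L$. At $L=1$ it equals $1/K+4\eta$, which exceeds one when $\eta>\eta_K$. Thus $L\le L_0<1$, where $L_0$ depends only on $K$ and $\eta$.

Pointwise, $|\mathcal Tq-\mathcal Tq'|\le\max_j|\Pi_j^\eta P(q-q')|$. Since $P$ is non-expansive in $L^2(d)$, the operator $\mathcal T$ is an $L_0$-contraction there. Its fixed point is bounded because the features are bounded. Apply Lemma 3.3(a).

**Part (b).** Let the states be independent and uniform on $\{1,\dots,K\}$, with any non-constant reward. Let $\phi_j(j)=1$, and let $\phi_j(s)=1/2$ for $s\ne j$. With $\kappa=Eq$, the regression weights are
$$W_j(b+Pq)=\omega_j+\ell\kappa,\qquad \ell=\frac{2(K+1)}{K+3+4K\eta},\qquad \omega_j=\frac{2b(j)}{K+3+4K\eta}.$$
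For $0\le\eta<\eta_K$ we have $1<\ell<2$. Also $\sum_j\omega_j=0$ and $\min_j\omega_j<0$.

The mean $F(\kappa)=E\mathcal Tq$ is a continuous function of $\kappa$, and we bound it in three ways.

- Bounding the minimum at state $s$ by critic $s$ gives $F(\kappa)\le\ell\kappa$.
- Bounding it by the average of the other critics gives $F(\kappa)\le\ell\kappa/2$.
- Using the critic with smallest $\omega_j$ gives $F(0)\le\frac12\min_j\omega_j<0$.

Use the first bound for $\kappa<0$, the second for $\kappa>0$, and continuity near zero. We obtain $F(\kappa)-\kappa\le-c(1+|\kappa|)$. Since $\|\mathcal Tq\|_1\le C(1+|\kappa|)$, the functional $U(q)=-Eq-\lambda\|q\|_1$ is a certificate for small $\lambda>0$. Apply Lemma 3.3(b). ∎

#### A.1.6 Proof of Theorem 5.1

**Step 1: tracking.** Let $\Gamma$ project onto $[-C_w,C_w]$. The online weights are bounded. Once the step sizes are at most one, the updates of $\bar w_t$, $\rho_t$ and $\bar\rho_t$ are convex combinations with bounded inputs. Hence all iterates are bounded, and $\theta_{t+1}-\theta_t=o(\beta_t)$. Lemma A.1 gives $\rho_t-\rho(\theta_t)\to0$, and averaging then gives $\bar\rho_t-\rho(\theta_t)\to0$.

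Let $\hat w_t^j=W_j(r-\bar\rho_t+Pm_t)$, evaluated under the policy $\theta_t$. This quantity changes by $O(\beta_t)$ per step. For $w\in[-C_w,C_w]$ we have $(w-\Gamma\hat w)(w-\hat w)\ge(w-\Gamma\hat w)^2$. Since $\Gamma$ is non-expansive, Lemma A.1 applies to $w_t^j-\Gamma\hat w_t^j$. Thus, almost surely,
$$w_{t+1}^j=\Gamma F_j(\bar w_t,\theta_t)+o(1),\qquad F_j(M,\theta)=\frac{E[\phi_jb]+E[\phi_j]\,E[\min_i\phi_iM_i]}{E[\phi_j^2]+\eta}.\tag{A.8}$$
The features are positive, so $F_j$ is nondecreasing in each coordinate of $M$.

**Step 2: one critic.** For critic 1 alone, $F_1$ is affine in $M$. Its slope lies in $[0,1]$, and its intercept is at least some $c>0$, uniformly in $\theta$. Put $M=\liminf\bar w_t^1$. By (A.8),
$$M\ge\liminf w_t^1\ge\Gamma\min_\theta F_1(M,\theta).$$
If $M\le0$, the right side is at least $\min(C_w,M+c)>M$, a contradiction. Thus $M>0$, and the same display gives $\liminf w_t^1>0$. Reversing signs shows that $\limsup w_t^2<0$ for critic 2 alone.

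The actor direction is zero in state 2. In state 1 it is $w_t^1/4$ or $-w_t^2/4$, which is eventually bounded below by a positive constant. Since $\sum_t\gamma_t1\{s_t=1\}=\infty$ almost surely, $\theta_t$ reaches 1 and stays there.

**Step 3: two critics.** At $\theta=1$,
$$F_1=\ell(\mu+\tfrac13),\qquad F_2=\ell(\mu-\tfrac13),\qquad \ell=\frac6{5+8\eta}\in(1,\tfrac65],$$
where $\mu=\frac12[\min(M_1,M_2/2)+\min(M_1/2,M_2)]$. With $\Sigma=M_1+M_2$, we have $\mu\le\frac34M_2$ and $\mu\le\Sigma/2$.

Suppose that $\kappa\ge0$, $M_1\le\ell(\mu+\kappa/3)$ and $M_2\le\ell(\mu-\kappa/3)$. The second inequality gives $(1-3\ell/4)M_2\le-\ell\kappa/3$. Their sum gives $\Sigma\le2\ell\mu\le\ell\Sigma$, so $\Sigma\ge0$, $\mu\ge0$ and $M_2\ge0$. Together these force $\kappa=0$ and $M=0$. By positive homogeneity in $(M,\kappa)$ and compactness, there is therefore $c_0>0$ with
$$\min_j\big(F_j(M,1)-M_j\big)\le-c_0(1+\|M\|_\infty)\quad\text{for all }M.\tag{A.9}$$

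Fix $0<\epsilon<\min(c_0,\ell-1)$. Choose $a_0$ so close to one that
$$|F_j(M,\theta)-F_j(M,1)|\le\epsilon(1+\|M\|_\infty)$$
for all $M$ and all $\theta\in[a_0,1]$. Choose $C_0$ so that $C_w\ge C_0$ implies
$$\ell/3+\epsilon(1+C_w)-(\ell-1)C_w<0.\tag{A.10}$$

Now let $M_j=\limsup\bar w_t^j\in[-C_w,C_w]$. Monotonicity and (A.8) give
$$M_j\le\max\{-C_w,\max_\theta F_j(M,\theta)\}.$$
By (A.9), one coordinate of $M$ equals $-C_w$. Suppose the other coordinate $M_i$ is larger. Then
$$M_i\le\ell/3+\ell(M_i-C_w)/2+\epsilon(1+C_w).$$
This bounds the positive number $(1-\ell/2)(M_i+C_w)$ by the left side of (A.10), a contradiction. Hence $\bar w_t\to(-C_w,-C_w)$. By (A.8) and (A.10), $w_t$ has the same limit.

In state 1 the minimum is eventually attained by critic 1, so the actor direction tends to $-C_w/4$. In state 2 it is zero. The mean direction therefore tends to $-C_w/8=-(C_w/4)\nabla_\theta\rho$. As in Step 2, $\theta_t$ reaches $a_0$ and stays there. ∎

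### A.2 Auxiliary Lemmas

**Lemma A.1.** Let $y_t$ be adapted random vectors, each of them bounded. Suppose that for some $a,C>0$ and all $t\ge t_0$,
$$\|y_{t+1}\|\le\|y_t+\alpha_tG_t\|+C\beta_t(1+\|y_t\|),$$
where $\|G_t\|\le C(1+\|y_t\|)$ and $y_t^\top\mathbb E[G_t\mid\mathcal F_t]\le-a\|y_t\|^2$. Then $y_t\to0$ almost surely.

*Proof.* Put $Y_t=\|y_t\|^2$. Then $Y_{t+1}\le Y_t+D_t$, where
$$D_t=2\alpha_ty_t^\top G_t+C(\alpha_t^2+\beta_t)(1+Y_t),\qquad |D_t|\le C\alpha_t(1+Y_t).$$
Let $\zeta_t=(1+t)^{-\min(\sigma/2,\,u-\sigma)}$. Then $\alpha_t^2+\beta_t=O(\alpha_t\zeta_t)$, and $\alpha_t^i=O(\alpha_t\zeta_t^i)$ for $i\ge2$. For an integer $p\ge1$ and large $t$, the binomial formula and Young's inequality give
$$
\begin{aligned}
\mathbb E[Y_{t+1}^p\mid\mathcal F_t]
&\le(1-2ap\alpha_t)Y_t^p+C_p\alpha_t\sum_{i=1}^p\zeta_t^iY_t^{p-i}(1+Y_t)^i\\
&\le(1-a\alpha_t)Y_t^p+C_p'\alpha_t\zeta_t^p.
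\end{aligned}
$$
Since $\sigma<1$, we have $(\zeta_t/\zeta_{t+1})^p=1+o(\alpha_t)$. Thus $R_t=\mathbb EY_t^p/\zeta_t^p$ eventually satisfies $R_{t+1}\le(1-a\alpha_t/2)R_t+2C_p'\alpha_t$, and is bounded. Choose $p$ with $\sum_t\zeta_t^p<\infty$. Then $\sum_tY_t^p<\infty$ almost surely. ∎

**Lemma A.2.** Let $\Pi$ project onto a finite-dimensional space $\mathcal V$ of bounded functions. Put $I_0f=f-Ef$ if $1\in\mathcal V$, and $I_0f=f$ otherwise. There are a TD solution $q^\circ=I_0q^\circ$ and a seminorm with $\|I_0f\|_1\le\|f\|_*\le C\|f\|_1$ such that
$$\|\Pi(b+Pq)-q^\circ\|_*=\|q-q^\circ\|_*-\|I_0(q-q^\circ)\|_1.$$

*Proof.* The operator $\Pi'=I_0\Pi$ is the orthogonal projection onto a space that contains no nonzero constant. Put $A=\Pi'P$, and note that $A=AI_0$.

Suppose that $Af=\lambda f$ with $|\lambda|\ge1$ and $f\ne0$ complex-valued. Then $f$ lies in the range of $\Pi'$, and
$$\|f\|_2\le\|\Pi'Pf\|_2\le\|Pf\|_2\le\|f\|_2.$$
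Hence $Pf=\lambda f$ and $|\lambda|=1$. Assumption 2.1 forces $f$ to be constant, a contradiction.

Since $A$ has finite rank, its powers therefore decay geometrically on $L^1$. Define
$$q^\circ=\sum_{i\ge0}A^i\Pi'b,\qquad \|f\|_*=\sum_{i\ge0}\|A^iI_0f\|_1.$$
Then $q^\circ=\Pi'(b+Pq^\circ)=\Pi(b+Pq^\circ)$, because $b+Pq^\circ$ has mean zero when $1\in\mathcal V$. The stated identity follows from $I_0(\Pi(b+Pq)-q^\circ)=AI_0(q-q^\circ)$. ∎

For the last lemma, consider one critic in the setting of Theorem 4.1. Let $Z_i\in\mathbb R^k$ collect the $i$-th Gaussian coefficients of its features, and put
$$Hw=\sum_{i\ge1}(1+i)^{-\nu}(Z_i^\top w)e_i.$$
Then $\mathcal V=\{Z_0^\top w+Hw:w\in\mathbb R^k\}$, and $\mathcal V^+=\{\kappa+Hw:\kappa\in\mathbb R,\,w\in\mathbb R^k\}$ does not depend on $Z_0$. The notation $O_{\mathbb P}$ means boundedness in probability as $k\to\infty$.

**Lemma A.3.** Almost surely, the functional $\mathcal L(\kappa+Hw)=\kappa-Z_0^\top w$ is well defined on $\mathcal V^+$ and has kernel $\mathcal V$. In particular, $1\notin\mathcal V$. Let $\tilde n\in\mathcal V^+$ represent $\mathcal L$ in $L^2(d)$, and put $n=\tilde n/\|\tilde n\|_2$. Then:

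(i) $1/\|n\|_1=O_{\mathbb P}(1)$.

(ii) If $|f|\le1$ and $(f,H)$ is independent of $Z_0$, then $\langle n,f\rangle=O_{\mathbb P}(k^{-1/2})$.

*Proof.* The map $H$ is almost surely injective, which gives the first assertions. Put $\varsigma=k^{1/2-\nu}\le1$.

An $N\times k$ standard Gaussian matrix with $N\ge k$ has smallest singular value at least $\sqrt N-\sqrt k-x$, with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $Z_1,\dots,Z_{4k}$ with $x=\sqrt k/2$. With probability at least $1-e^{-k/8}$, Parseval's identity and the lower bound on the density of $d$ give
$$|\kappa|+\varsigma\|w\|\le C\|\kappa+Hw\|_2\quad\text{for all }\kappa,w.\tag{A.11}$$
On this event $\|\tilde n\|_2\le C(1+\|Z_0\|/\varsigma)$. Therefore $\|\tilde n\|_2=O_{\mathbb P}(\sqrt k/\varsigma)$.

Let $w^*$ be the projection of $Z_0$ onto the orthogonal complement of $Z_1,\dots,Z_{\lfloor k/2\rfloor}$. Then $\|w^*\|^2$ is chi-squared with $\lceil k/2\rceil$ degrees of freedom, and $\mathcal L(Hw^*)=-\|w^*\|^2$.

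Given $Z_0,\dots,Z_{\lfloor k/2\rfloor}$, each value $(Hw^*)(s)$ is a centred Gaussian with variance at most
$$C\|w^*\|^2\sum_{i>k/2}i^{-2\nu}\le C\varsigma^2\|w^*\|^2.$$
Taking fourth moments gives $\|Hw^*\|_4=O_{\mathbb P}(\varsigma\|w^*\|)$. Hölder's inequality gives $\|w^*\|^2\le\|\tilde n\|_{4/3}\|Hw^*\|_4$. Hence
$$1/\|\tilde n\|_2\le1/\|\tilde n\|_{4/3}=O_{\mathbb P}(\varsigma/\sqrt k).\tag{A.12}$$
The interpolation inequality $\|n\|_{4/3}^2\le\|n\|_1\|n\|_2$ now yields
$$1/\|n\|_1\le\|\tilde n\|_2^2/\|\tilde n\|_{4/3}^2=O_{\mathbb P}(1),$$
which is (i).

For (ii), write the projection of $f$ onto $\mathcal V^+$ as $\kappa+Hw$. The pair $(\kappa,w)$ is independent of $Z_0$. On the event (A.11) we have $|\kappa|\le C$ and $\|w\|\le C/\varsigma$. Thus $\langle\tilde n,f\rangle=\kappa-Z_0^\top w=O_{\mathbb P}(1/\varsigma)$, and (A.12) completes the proof. ∎
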